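# Optimal Gradient Bounds and a Complete Barren-Plateau Criterion for Quantum Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum convolutional neural networks (QCNNs) are a standard example of a quantum model without barren plateaus. This status rests on a theorem of Pesah et al., which bounds the gradient variance from below for linear costs and for inputs with a nontrivial two-qubit marginal. We strengthen that theorem in three ways. First, we find its optimal form. The worst-case decay on $n$ qubits is $n^{-\gamma}$ with an explicit $\gamma\approx3.467$, and for pure product inputs our upper and lower bounds agree up to a constant. Second, we give a necessary and sufficient condition on an arbitrary input for the variance to be inverse polynomial. For Haar-random gates, the same condition makes the gradient itself inverse polynomial with high probability. Third, we extend the guarantee to analytic nonlinear losses, including the mean-square cost left open by Pesah et al. Our main tool is an exact description of the second moments by a branching process.

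## I. Introduction

Convolutional networks process data one length scale at a time. The QCNN of Cong, Choi and Lukin [1] applies this idea to quantum states, alternating local gates with pooling steps that halve the register. Much of its appeal comes from its behavior at initialization. Generic parametrized circuits have barren plateaus, meaning that their gradients are exponentially small [2]. Pesah et al. [3] proved that the QCNN escapes this fate when its gates form independent 2-designs, the cost is linear, and a two-qubit marginal of the input is not too close to a multiple of the identity.

Related lower bounds are known for other hierarchical ansätze [4] and for general circuits [5]. Barthel and Miao [6] found exact decay rates for energy minimization with hierarchical tensor networks. In their problem each measured term has a causal cone of bounded width, while the QCNN observable spreads over all $n$ qubits. For the QCNN itself, second moments have been computed numerically at large sizes [7], and the contribution of a Pauli string is known to decay exponentially with its weight [8, 9]. For nonlinear losses, there are general upper bounds [10] and lower bounds on small patches of parameter space [11].

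To our knowledge, these works leave several basic questions open. What is the true polynomial rate? Exactly which inputs avoid a barren plateau? Is the variance representative of a typical initialization? Does the guarantee survive for the losses used in supervised learning?

We answer these questions for the architecture of Ref. [3]. Section II fixes the model. Section III introduces the branching process and states the optimal bound (Theorem 1), the criterion for arbitrary inputs (Theorem 2), and the extension to nonlinear losses (Theorem 3). Section IV discusses their scope. All proofs are in the Appendices.

## II. Theoretical Framework

### A. The QCNN architecture

Let $n=2^{L+1}$ with $L\ge1$. The circuit $V$ applies layers $L,L-1,\dots,0$ in this order. Layer $\ell\ge1$ acts on an open chain of qubits $0,\dots,2^{\ell+1}-1$ and has two sub-layers.

- The first applies a gate to each pair $(2a-1,2a)$ with $0<a<2^\ell$.
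- The second applies a gate to each pair $(2x,2x+1)$. One output is discarded, and the other becomes qubit $x$ of layer $\ell-1$.

Layer $0$ is a single two-qubit gate $F$, after which a two-qubit observable $O$ is measured. As in Ref. [3], the controlled pooling unitaries are absorbed into the second sub-layer. The *backward light cone* of a gate is the set of input qubits joined to it by a directed path.

### B. Cost function

A training state $\rho_\alpha$ produces the output $f_\alpha=\mathrm{Tr}[V\rho_\alpha V^\dagger(O\otimes I)]$. A linear cost has the form

$$C=\sum_\alpha c_\alpha f_\alpha=\mathrm{Tr}[V\sigma V^\dagger(O\otimes I)],\qquad \sigma=\sum_\alpha c_\alpha\rho_\alpha ,$$

with real $c_\alpha$. Nonlinear costs are treated in Sec. III D.

### C. Ansatz

We differentiate with respect to a parameter $\theta_\mu$ of one gate $W=W_Be^{-i\theta_\mu H}W_A$. The unitaries $W_A$, $W_B$ and all other gates are independent 2-designs, and $\langle\cdot\rangle$ denotes the average over them. We say *Haar gates* when all of them are Haar distributed. Absorbing the rotation into $W_A$, we evaluate derivatives at $\theta_\mu=0$.

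For a two-qubit Hermitian operator $X$, put $\varepsilon_X=\mathrm{Tr}[X^2]-\mathrm{Tr}[X]^2/4$. The derivative vanishes identically if $\varepsilon_H\varepsilon_O=0$. Otherwise we normalize it as

$$G=\partial_\mu C/\sqrt{\varepsilon_H\varepsilon_O}.$$

### D. Trainability and variance of the cost

Let $W$ lie in the first sub-layer of layer $\ell$, and let $\sigma_w$ be the reduction of $\sigma$ to the input pair centered under $W$. Theorem 1 of Ref. [3] reads

$$\mathrm{Var}[\partial_\mu C]\ge\frac{\mathrm{Tr}[H^2]\,\varepsilon_O\,\varepsilon_{\sigma_w}}{9\cdot50^{L-\ell+1}}\sum_{\boldsymbol g}\Lambda_{\boldsymbol g},\tag{1}$$

where the sum runs over weighted paths of length $\ell$ in an auxiliary graph. This is the statement we improve.

## III. Main results

### A. A branching process for the second moments

We start from the standard Pauli Markov chain of a random circuit [12]. Place a non-identity Pauli operator at the output and move toward the input. A gate that meets a non-identity operator is *active*, and replaces it by one of the 15 non-identity two-qubit Paulis, chosen uniformly. Let $\mathsf P$ be the resulting $n$-qubit string, and let $\mathbb E$ denote the average over the chain.

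For $\ell\ge1$ and $0\le a\le2^\ell$, *node* $a$ of layer $\ell$ consists of those of the qubits $2a-1,2a$ that exist. *Interior* nodes are the pairs on which the first sub-layer acts. The two *edge* nodes are single qubits. Let $S_\ell$ be the set of nodes on which the string is nontrivial at the input of layer $\ell$, and put $m=\sum_{\ell=1}^L|S_\ell|$.

**Proposition 1.** *For every gate $W$ we have $\langle G\rangle=0$ and*

$$\mathrm{Var}[G]=\tfrac2{15}\,\mathbb E\big[\mathbf 1_{W\text{ active}}\,\mathrm{Tr}[\sigma\mathsf P]^2\big].\tag{2}$$

*The set $S_{\ell+1}$ is the union of sets of children chosen independently by the nodes of $S_\ell$. An interior node $a$ chooses as follows.*

| Children | $\{2a\}$ | $\{2a\pm1\}$, each sign | $\{2a,2a\pm1\}$, each sign | $\{2a-1,2a+1\}$ | all three |
|---|---|---|---|---|---|
| Probability | $13/125$ | $5/125$ | $27/125$ | $3/125$ | $45/125$ |

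*The edge node $0$ chooses $\{0\},\{1\},\{0,1\}$ with probabilities $\frac15,\frac15,\frac35$, and the other edge is symmetric. The law of $S_1$ is given by the table with $2a=1$. Moreover,*

$$\mathbb E\big[(4/3)^m\,\mathrm{Tr}[\sigma\mathsf P]^2\big]\le\|\sigma\|_1^2.\tag{3}$$

Equation (3) says that a history is suppressed exponentially in its total size, summed over all layers. This is stronger than suppression by the final Pauli weight, and it is what makes a complete criterion possible.

### B. Optimal scaling of the variance

Let $\xi\approx56.528$ be the largest root of $x^3-33x^2-1560x+13000$, and define

$$\lambda=\frac{\xi}{625}\approx0.09045,\qquad \eta=\frac{131+\sqrt{10881}}{1250}\approx0.18825.$$

Write $\sigma_b$ for the reduction of $\sigma$ to node $b$ of layer $L$.

**Theorem 1.** *Let $W$ be the first-sub-layer gate at node $a$ of layer $\ell\ge1$. Put $\Lambda_W=\Pr[S_\ell=\{a\}]$ and $w=2^{L-\ell}a$.*

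*(a) For every $\sigma$,*

$$\mathrm{Var}[G]\ge\frac8{225}\,\Lambda_W\Big(\frac{13}{125}\Big)^{L-\ell}\varepsilon_{\sigma_w},$$

*with equality when $\sigma=\sigma_w\otimes I/2^{n-2}$.*

*(b) There are absolute constants $c,c'>0$ such that, for every $\sigma$,*

$$c\,\Lambda_W\,\eta^{L-\ell}\min_{|b-w|<2^{L-\ell}}\varepsilon_{\sigma_b}\;\le\;\mathrm{Var}[G]\;\le\;c'\,\Lambda_W\,\eta^{L-\ell}\,\|\sigma\|_1^2 .$$

*(c) The minimum of $\Lambda_W$ over these gates of layer $\ell$ is $\Theta(\lambda^\ell)$. The central gate has $\Lambda_W=(13/125)^\ell$.*

Part (a) gives the best possible coefficient in a bound of the form (1). Each $\Lambda_W$ can be computed from a product of $3\times3$ matrices given in Appendix 2.

**Corollary 1.** *Let $\gamma=\log_2(1/\lambda)\approx3.467$. Every first-sub-layer gate satisfies $\mathrm{Var}[G]=\Omega(n^{-\gamma}\varepsilon_{\sigma_w})$, and $\gamma$ cannot be lowered. For every pure product input, the variance is:*

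- *$\Theta(n^{-\gamma})$ at the worst such gate;*
- *$\Theta(n^{-\log_2(125/13)})$, with exponent about $3.265$, at the central gate of layer $L$;*
- *$\Theta(n^{-\log_2(1/\eta)})$, with exponent about $2.409$, at all such gates of any fixed layer $\ell$.*

In the last case Eq. (1) gives only the exponent $\log_250\approx5.644$. The second case is the setting of the uncorrelated simulations in Ref. [3].

One constant in Ref. [3] needs correcting. The central gate is assigned the factor $28/125$ per layer there, and the equality case of (a) shows that this is too large. Weighting the contraction called $p_1$ there by $1/4$ instead of $1$ gives the exact value $13/125$. The qualitative conclusion of that paper is unaffected.

### C. Trainability of the QCNN for arbitrary inputs

Define the *tree size* of a Pauli string $P$ as the number of dyadic intervals of length at most $n/4$ that meet its support:

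$$\tau(P)=\sum_{j=0}^{L-1}\big|\{\lfloor y/2^j\rfloor:\ y\in\operatorname{supp}P\}\big| .$$

For a gate $W$, let

$$\nu_W(\sigma)=\max_P\,2^{-\tau(P)}\,|\mathrm{Tr}[\sigma P]|,$$

where $P$ ranges over strings whose support meets the backward light cone of $W$.

**Theorem 2.** *Let $W$ be any gate, let $\|\sigma\|_1\le1$, and put $\nu=\nu_W(\sigma)$. Then*

$$\nu^{24}\le\mathrm{Var}[G]\le\nu^{2/21}.\tag{4}$$

*For Haar gates and every $\delta\in(0,1)$,*

$$\Pr\big[\,|G|\ge\delta^4\nu^{366}\big]\ge1-\delta.\tag{5}$$

The exponents here are not optimized. Since they are independent of $n$, $W$ and $\sigma$, the following is immediate.

**Corollary 2.** *For a family of gates $W$ and inputs with $\|\sigma\|_1\le1$, the following are equivalent.*

1. *$\mathrm{Var}[G]\ge1/\mathrm{poly}(n)$.*
2. *Some string $P$ meeting the backward light cone of $W$ has $\tau(P)=\mathcal O(\log n)$ and $|\mathrm{Tr}[\sigma P]|\ge1/\mathrm{poly}(n)$.*
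3. *For Haar gates and every inverse-polynomial $\delta$, we have $|G|\ge1/\mathrm{poly}(n)$ with probability at least $1-\delta$.*

A string supported on an interval of length $s$ has $\tau\le2s+2L$. Condition 2 therefore admits any string on a bounded number of intervals of logarithmic length, however far apart. For example, Eq. (1) is zero for the cluster state, but the stabilizers $ZXZ$ verify condition 2 at every gate.

Pauli weight alone cannot decide the question. For $\sigma=(I+P)/2^n$ and $W=F$, Eq. (4) gives $\mathrm{Var}[G]=2^{-\Theta(\tau(P))}$. If $P$ has weight $L$, this is $n^{-\Theta(1)}$ when its support is contiguous and $n^{-\Theta(\log n)}$ when it is evenly spread.

Statement 3 cannot be deduced from second moments. Random Clifford gates form a 2-design, and with input $|0\rangle^{\otimes n}$ and Pauli $O,H$ they give $\partial_\mu C\in\{0,\pm2\}$. By Corollary 1, the derivative at the central gate of layer 1 is then exactly zero with probability $1-\mathcal O(n^{-2.4})$.

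The closest precedent for Eq. (5) is due to Fefferman, Ghosh and Zhan [13]. They used anticoncentration for Haar unitaries to bound the influence of one input qubit on one output qubit along a path (see also Ref. [14]). We apply that idea to derivatives along a tree. The upper bound in Eq. (4) shows that a single tree suffices whenever the variance is inverse polynomial.

### D. Trainability with nonlinear costs

Let a bar denote the average over a training set of any size, and consider

$$\mathcal L=\overline{\phi_\alpha(f_\alpha)} .$$

We assume that the $\phi_\alpha$ are real on $[-1,1]$, and holomorphic and uniformly bounded on a fixed complex neighborhood of that interval. For labels $y_\alpha\in[-1,1]$, this covers the square loss $(f-y_\alpha)^2$, the logistic loss $\log(1+e^{-y_\alpha f})$, and the smoothed cross-entropy $-\log[(1+\beta y_\alpha f)/2]$ with fixed $0<\beta<1$.

**Theorem 3.** *Assume Haar gates, and let $O$ and $H$ be non-identity Pauli operators.*

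*(a) Let $W$ be any gate, put $\sigma=\overline{\phi_\alpha'(0)\rho_\alpha}$, and suppose $\nu_W(\sigma)\ge1/\mathrm{poly}(n)$. For every fixed $\delta\in(0,1)$ there is a constant $c$ such that, for large $n$,*

$$\Pr\big[\,|\partial_\mu\mathcal L|\ge n^{-c}\big]\ge1-\delta.$$

*In particular, $\mathrm{Var}[\partial_\mu\mathcal L]\ge1/\mathrm{poly}(n)$.*

*(b) Suppose that $\phi_\alpha''\ge\kappa$ on $[-1,1]$ for a constant $\kappa>0$, and put*

$$\nu_*=\max_{P\ne I}\,2^{-\tau(P)}\Big(\overline{\mathrm{Tr}[\rho_\alpha P]^2}\Big)^{1/2}.$$

*At every gate, $\mathrm{Var}[\partial_\mu\mathcal L]=\mathcal O(\nu_*^{2/21})$. Conversely, if $\nu_*\ge1/\mathrm{poly}(n)$, the conclusion of (a) holds for $W=F$.*

For the square loss, part (a) says that the hypothesis of Ref. [3] on the operator $\overline{y_\alpha\rho_\alpha}$ already suffices. Part (b) says that some derivative has inverse-polynomial variance if and only if $\nu_*\ge1/\mathrm{poly}(n)$. This condition does not involve the labels.

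The difficulty is that the nonlinear terms could cancel the linear one. We show that a bounded number of gates near the output can divert most of the observable into a string whose expectation is negligible. This shrinks all outputs until the linear term dominates. Analyticity then transfers the bound from that special setting to typical ones.

## IV. Discussion

For independently initialized QCNNs, the tree size of the correlations in the input determines whether there is a barren plateau. With Haar gates and a linear cost, the variance and the typical gradient are polynomially related. Under the two-qubit hypothesis of Ref. [3], we have found the exact decay exponents.

Our results have the same independence assumption as Ref. [3], and we do not treat shared weights. Theorem 3 requires Pauli $O$ and $H$, excludes losses that are singular at $f=\pm1$, and gives an exponent that depends on $\delta$. The sharp exponent of the typical gradient remains open. Finally, large initial gradients imply neither convergence of training nor a quantum advantage, and Ref. [8] gives evidence against the latter for common benchmarks.

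## Appendix 1: Preliminaries

### A. Proof of Proposition 1

In the Pauli basis, the map $X\mapsto U^\dagger XU$ equals $1\oplus T(U)$, with $T(U)$ a real orthogonal $15\times15$ matrix. For a 2-design, Schur orthogonality gives

$$\langle T\rangle=0,\qquad\langle T_{QP}T_{Q'P'}\rangle=\delta_{QQ'}\delta_{PP'}/15 .$$

Differentiation replaces the matrix of $W$ by $0\oplus D$. Here $D=T(W_A)KT(W_B)$, and $K$ represents $i[H,\cdot\,]$. If $h_r$ are the eigenvalues of $H$, then $\|K\|_2^2=\sum_{r,s}(h_r-h_s)^2=8\varepsilon_H$. Hence

$$\langle D\rangle=0,\qquad\langle D_{QP}D_{Q'P'}\rangle=\tfrac{8\varepsilon_H}{225}\,\delta_{QQ'}\delta_{PP'} .\tag{6}$$

Expand $\partial_\mu C$ as a sum over Pauli paths. Each term has mean zero, and distinct terms are orthogonal. The squared non-identity Pauli coefficients of $O$ sum to $\varepsilon_O/4$. Each active gate contributes the transition probability $1/15$, while $W$ must be active and contributes a further $8\varepsilon_H/15$. This proves Eq. (2).

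An active gate leaves its left qubit, its right qubit, or both nontrivial with probabilities $\frac15,\frac15,\frac35$. A nontrivial qubit $x$ at the input of layer $\ell$ activates the gate on $(2x,2x+1)$ in layer $\ell+1$. That gate selects node $x$, node $x+1$, or both, with the same probabilities. Composing the two steps gives the table. For example, $\{2a\}$ has probability $\frac25\cdot\frac15+\frac35\cdot\frac1{25}=\frac{13}{125}$. Edge nodes skip the first step. Different nodes use different gates, so their choices are independent.

Let $\omega(S)$ be the product of a factor $4/15$ for each interior node of $S$ and $2/3$ for each edge node. Given the active gates and all the $S_\ell$, the string $\mathsf P$ is uniform among strings that are nontrivial exactly on the nodes of $S_L$. On a subsystem of dimension $d$ we have the purity bound $\sum_P\mathrm{Tr}[\sigma P]^2\le d\|\sigma\|_1^2$, which is also used in Ref. [9]. It gives

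$$\mathbb E\big[\mathrm{Tr}[\sigma\mathsf P]^2\mid\text{active gates},S_1,\dots,S_L\big]\le\omega(S_L)\|\sigma\|_1^2.\tag{7}$$

Let $\psi(S)$ be $4/9$ raised to the number of interior nodes of $S$. An even node has one possible parent and an odd node has two. Thus $\psi(S_{\ell+1})$ is at most the product in which each parent pays $4/9$ for an even interior child and $2/3$ for each odd child. The expected factor of an interior parent is

$$\frac{10\cdot\frac23+16\cdot\frac49+54\cdot\frac8{27}+45\cdot\frac{16}{81}}{125}=\frac{116}{375}\le\frac34\cdot\frac49 .$$

For an edge parent it is $\frac15+\frac45\cdot\frac23\le\frac34$. Therefore, for $\ell\ge1$,

$$\mathbb E[\psi(S_{\ell+1})\mid S_\ell]\le(3/4)^{|S_\ell|}\psi(S_\ell).$$

Since also $\omega(S)\le(3/4)^{|S|}\psi(S)$, iteration yields

$$\mathbb E\big[(4/3)^{|S_i|+\dots+|S_L|}\,\omega(S_L)\mid S_i\big]\le\psi(S_i)\le1\qquad(i\ge1).\tag{8}$$

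Equations (7) and (8) imply Eq. (3). ∎

### B. Useful results

Put $h_j(S)=\mathbb E[\omega(S_{i+j})\mid S_i=S]$, where $i\ge1$. Call a set of nodes *narrow* if it is a single node or two adjacent nodes.

**Lemma 1.** *If $S$ contains an interior node, then $h_j(S)=\mathcal O(\eta^j)$. If $S$ contains $k$ nodes at mutual distance at least two, then $h_j(S)\le(c\,5^{-j})^k$ for an absolute constant $c$.*

*Proof.* Removing nodes from $S$ can only increase $h_j$. The descendants of $a$ after $j$ steps lie within distance $2^j-1$ of $2^ja$. Nodes at mutual distance at least two therefore have disjoint, independent families, and $h_j$ factorizes over them. It remains to treat single nodes.

Let $x_j,y_j,z_j$ be the values of $h_j$ for one interior node, two adjacent interior nodes, and one edge node. Interior nodes have only interior descendants, so $x_j$ and $y_j$ do not depend on position. The transition probabilities between the types "single node" and "adjacent pair" are

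$$N=\frac1{625}\begin{pmatrix}115&270\\1&16\end{pmatrix}.$$

The first row is read from the table. For the second, $\{a,a+1\}$ becomes $\{2a+1\}$ with probability $1/625$. It becomes each of $\{2a,2a+1\}$ and $\{2a+1,2a+2\}$ with probability $\frac{40}{125}\cdot\frac1{25}=\frac8{625}$. The Perron eigenvalue of $N$ is $\eta$.

Every other outcome contains two nodes at distance at least two. Hence

$$\binom{x_{j+1}}{y_{j+1}}\le N\binom{x_j}{y_j}+x_j^2\binom11 .$$

Let $s_j$ be the inner product of $(x_j,y_j)$ with a positive left Perron vector. Then $s_{j+1}\le(\eta+\mathcal O(x_j))s_j$. Equation (8) gives $x_j\le(3/4)^j$, which is summable, so $s_j=\mathcal O(\eta^j)$. Finally, $z_{j+1}\le z_j/5+4x_j/5$ and $\eta<1/5$ give $z_j=\mathcal O(5^{-j})$. ∎

The next lemma is an anticoncentration bound of the kind proved in Ref. [13]. We include a direct proof.

**Lemma 2.** *Let $U_1,\dots,U_r$ be independent Haar two-qubit unitaries. Let $g$ be a polynomial of degree at most $k\ge1$ in the entries of each $T(U_i)$. With probability at least $1-\delta$,*

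$$|g|\ge(2^{-15r}\delta)^{4k}\sup|g| .$$

*Proof.* First let $g$ be a nonzero trigonometric polynomial of degree at most $k$ in one uniform angle. Then $|g|$ is a constant times a product of at most $2k$ factors $|e^{i\theta}-z|$. Each satisfies

$$(1+|z|)\,\big|\sin\tfrac{\theta-\arg z}2\big|\le|e^{i\theta}-z|\le1+|z| .$$

The mean of $|\sin(\theta/2)|^{-1/2}$ is at most 2, because $\sin x\ge2x/\pi$ on $[0,\pi/2]$. Hölder's inequality gives

$$\big\langle|g|^{-1/(4k)}\big\rangle\le2(\sup|g|)^{-1/(4k)}.$$

For $d$ angles, fix a maximizer of $|g|$. Integrating one angle at a time replaces that angle by its value at the maximizer, at the price of a factor 2. The same bound thus holds with $2^d$ in place of 2.

There is a fixed sequence of 15 Pauli rotations whose product $V_{15}(\boldsymbol\theta)$ realizes every two-qubit gate up to a phase [15]. Write each Haar gate as $U'V_{15}(\boldsymbol\theta)$, with $U'$ Haar and the angles uniform. Conditional on the $U'$, we obtain a trigonometric polynomial in $15r$ angles, of degree at most $k$ in each, with the same supremum. Markov's inequality completes the proof. ∎

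We also use Vessella's propagation-of-smallness estimate. The following is Theorem 4 of Ref. [16], applied to a ball containing a period cube.

**Lemma 3.** *Let $g:\mathbb R^d\to\mathbb R$ be real analytic and $2\pi$-periodic in each variable, with $|\partial^{\boldsymbol\beta} g|\le A\,|\boldsymbol\beta|!\,\varrho^{-|\boldsymbol\beta|}$ for all multi-indices $\boldsymbol\beta$. If $|g|\le t$ on a fraction at least $\delta$ of the period cube, then $\sup|g|\le c\,t^{\vartheta}A^{1-\vartheta}$. The constants $c,\vartheta>0$ depend only on $d,\varrho,\delta$.*

## Appendix 2: Proof of Theorem 1 and Corollary 1

Throughout, $j=L-\ell$. The gate $W$ is active exactly when $a\in S_\ell$.

### A. Lower bounds

Given $S_L=\{b\}$ with $b$ interior, the mean of $\mathrm{Tr}[\sigma\mathsf P]^2$ is $4\varepsilon_{\sigma_b}/15$. Even nodes have a unique parent. The event $S_L=\{w\}$ therefore forces $S_\ell=\{a\}$ and has probability $\Lambda_W(13/125)^j$. Keeping only this event in Eq. (2) proves (a). If $\sigma=\sigma_w\otimes I/2^{n-2}$, no other event contributes.

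The probability that $S_\ell=\{a\}$ and $S_L$ is a singleton is at least $\Lambda_W(N^j)_{11}=\Omega(\Lambda_W\eta^j)$. That singleton satisfies $|b-w|<2^j$, which proves the lower bound in (b).

### B. The coefficients $\Lambda_W$

A *cell* is a pair $\{b,b+1\}$ of nodes in a layer $i\ge1$. Its child cells are $\{2b,2b+1\}$ and $\{2b+1,2b+2\}$. If $S_{i+1}$ is contained in a child cell, then $S_i$ is contained in the parent cell. This is the bounded-width property behind the transfer-matrix methods of Refs. [3, 6].

Assign to the cell the vector $u=(x,y,q)^{\mathsf T}$ of probabilities that $S_i$ equals $\{b\}$, $\{b+1\}$ and $\{b,b+1\}$. Let $J$ exchange the first two coordinates. If both nodes are interior, the child cells have vectors $Mu$ and $JMJu$, where

$$M=\frac1{625}\begin{pmatrix}65&0&0\\25&25&1\\135&0&8\end{pmatrix}.$$

For the edge cell $\{0,1\}$, these matrices are replaced by

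$$\frac1{625}\begin{pmatrix}125&0&0\\125&25&5\\375&0&20\end{pmatrix},\qquad\frac1{625}\begin{pmatrix}125&25&5\\0&65&0\\0&135&40\end{pmatrix},$$

which dominate $M$ and $JMJ$ entrywise. The other edge is symmetric. The two cells of layer 1 have vectors $(5,13,27)/125$ and $(13,5,27)/125$.

The irreducible matrix $625MJ$ has characteristic polynomial $x^3-33x^2-1560x+13000$. Thus $MJv=\lambda v$ for a positive vector $v$. Its first row gives $v_1=65v_2/\xi>v_2$. Since $M(1,-1,0)^{\mathsf T}\ge0$, it follows that $Mv\ge MJv=\lambda v$.

Consequently, $M$ maps both $v$ and $Jv$ to vectors at least $\lambda v$, and $JMJ$ maps both to vectors at least $\lambda Jv$. By induction, every cell vector of layer $\ell$ dominates a fixed multiple of $\lambda^\ell v$ or of $\lambda^\ell Jv$.

Conversely, start from an interior cell and alternate right and left children. This applies powers of $M\cdot JMJ=(MJ)^2$ and produces vectors of size $\mathcal O(\lambda^\ell)$. The value at the central gate follows from the first entry of the table. This proves (c).

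We next show that every cell satisfies

$$\max(x,y,q)\le8\min(x,y),\tag{9}$$

and that $x\le y$ in the cell $\{0,1\}$. Both statements hold in layer 1. Up to reflection and the factor $1/625$, the child vectors have three forms.

- An interior parent gives $(65x,\ 25x+25y+q,\ 135x+8q)$. All entries are at most $233x\le8\cdot65x$. They are also at most eight times the second entry, term by term.
- The outer child of an edge cell is $(125x,\ 125x+25y+5q,\ 375x+20q)$. The first entry is the smallest, and all are at most $535x$.
- The inner child is $(125x+25y+5q,\ 65y,\ 135y+40q)$. Since $x\le y$, all entries are at most $455y\le8\cdot65y$. They are also at most eight times the first entry, term by term.

This proves Eq. (9) by induction. The same expressions show that $\min(x,y)$ in a child cell is at least $2/25$ times its value in the parent.

### C. Upper bound

Choose a cell $\mathcal I_\ell$ containing $a$, and let $\mathcal I_i$ be its ancestor in layer $i$. If $a\in S_\ell$, then $S_i$ meets $\mathcal I_i$. At most five narrow sets meet a given cell. Applying Eq. (9) to $\mathcal I_i$ and its neighbors, and then the factor $2/25$, we obtain

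$$\Pr[S_i\text{ is narrow and meets }\mathcal I_i]=\mathcal O\big((25/2)^{\ell-i}\Lambda_W\big).$$

For $i=0$ we regard this event as certain, and the estimate remains valid.

Divide the histories with $a\in S_\ell$ according to the last $i\le\ell$ for which $S_i$ is narrow. If $i=\ell$, apply the first bound of Lemma 1 at layer $\ell$. Otherwise $S_{i+1}$ contains two nodes at distance at least two, and the second bound applies at layer $i+1$. Hence

$$\mathbb E[\mathbf 1_{a\in S_\ell}\,\omega(S_L)]=\mathcal O\Big(\Lambda_W\eta^j+\Lambda_W\sum_{i<\ell}(25/2)^{\ell-i}\,25^{-(L-i)}\Big).$$

The sum is at most $25^{-j}\le\eta^j$. Equations (2) and (7) complete the proof of (b). ∎

The general bound in Corollary 1 follows from (a), (c) and $\lambda<13/125$. The remaining claims follow from (b), (c) and $\lambda<\eta$, because a pure product state has $\varepsilon_{\sigma_b}=3/4$ at every interior node. ∎

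## Appendix 3: Proof of Theorem 2

### A. Upper bound

Each qubit $y\in\operatorname{supp}\mathsf P$ lies in a node $b$ that descends from some $a\in S_{L-j}$, for every $0\le j<L$. Since $|b-2^ja|<2^j$, we have $2a-2\le\lfloor y/2^j\rfloor\le2a+1$. Summing over $j$ gives $\tau(\mathsf P)\le4m$.

If $W$ is active, then $\mathsf P$ meets its backward light cone, so $\mathrm{Tr}[\sigma\mathsf P]^2\le256^m\nu^2$. Because $256<(4/3)^{20}$,

$$\mathbf 1_{W\text{ active}}\,\mathrm{Tr}[\sigma\mathsf P]^2\le\nu^{2/21}\Big((4/3)^m\,\mathrm{Tr}[\sigma\mathsf P]^2\Big)^{20/21}.$$

Jensen's inequality and Proposition 1 give the upper bound in Eq. (4).

### B. Routing a string through $W$

Let $P$ attain $\nu$, and write $\tau=\tau(P)\ge L$. Choose a directed path from a qubit of $\operatorname{supp}P$ through $W$ to $F$. For every $y\in\operatorname{supp}P$, also take the path that enters each layer $\ell$ at position $\lfloor y/2^{L-\ell}\rfloor$ and keeps its position through the first sub-layer. Together these paths visit at most $2L+2\tau+1\le4\tau+1$ gates.

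At each visited gate other than $F$, keep one outgoing wire used by the paths, giving priority to the path through $W$. Following the kept wires from $\operatorname{supp}P$ produces a tree $\mathcal T$ that contains $W$ and is rooted at $F$.

Label the input wires of $\mathcal T$ by the factors of $P$, its other wires by $Z$, and all remaining wires by $I$. Each tree gate $U\ne F$ then has an output label $Q_U^{\rm out}$ of weight one. Each tree gate has a non-identity input label $Q_U^{\rm in}$. We say that $U$ *follows the labels* if $U^\dagger Q^{\rm out}_UU=Q^{\rm in}_U$, which a suitable Clifford gate always does. Steering a Pauli string in this way is a standard lower-bound device; see, for example, Ref. [17].

If all tree gates other than $F$ follow the labels, then $Q^{\rm in}_F$ evolves to $P$. This holds whatever the gates outside $\mathcal T$ are, because they meet only the identity.

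### C. Lower bounds

The Pauli chain produces these labels with probability at least $15^{-4\tau-1}$. By Eq. (2) and $|\mathrm{Tr}[\sigma P]|\le1$,

$$\mathrm{Var}[G]\ge15^{-4\tau-2}\,\mathrm{Tr}[\sigma P]^2\ge2^{-24\tau}\,\mathrm{Tr}[\sigma P]^2\ge\nu^{24}.$$

For Eq. (5), fix the gates outside $\mathcal T$ arbitrarily. We first bound the supremum of $|G|$ over the tree gates. Let all of them except $F$ and $W$ follow the labels, and write $O=\sum_Qo_QQ$. If $W\ne F$, then

$$\partial_\mu C=\sum_{Q_0,Q_1,Q,Q'\ne I}o_{Q_0}\,T(F)_{Q_1Q_0}\,D_{Q'Q}\,X(Q_1,Q,Q'),$$

where the coefficients $X$ do not depend on $F,W_A,W_B$. One of them is $X(Q_F^{\rm in},Q_W^{\rm out},Q_W^{\rm in})=\mathrm{Tr}[\sigma P]$. By orthogonality and Eq. (6), the mean of $G^2$ over these three unitaries is at least $\frac1{60}\cdot\frac8{225}\mathrm{Tr}[\sigma P]^2$. If $W=F$, the factor $1/60$ is replaced by $1/4$. In both cases,

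$$\sup|G|\ge2^{-6}|\mathrm{Tr}[\sigma P]|.$$

Apply Lemma 2 with $k=1$ to the at most $4\tau+2\le6\tau$ unitaries of the tree. With conditional probability at least $1-\delta$,

$$|G|\ge\delta^4\,2^{-360\tau-6}\,|\mathrm{Tr}[\sigma P]|\ge\delta^4\nu^{366}.$$

Averaging over the other gates proves Eq. (5). ∎

## Appendix 4: Proof of Theorem 3

Let $B>0$ bound $|\phi_\alpha'|$ and $|\phi_\alpha''|$ on $[-1,1]$. By Haar invariance, $\langle\mathcal L\rangle$ does not depend on $\theta_\mu$. Thus $\langle\partial_\mu\mathcal L\rangle=0$, and the variance lower bounds follow from the probability bounds.

Let $P$ attain $\nu_W(\sigma)$ in part (a), or $\nu_*$ in part (b). The inverse-polynomial hypothesis gives $\tau(P)=\mathcal O(\log n)$. Build the labelled tree of Appendix 3, and set $Q_F^{\rm out}=O$.

### A. Growing a second string

A *cut* is the set of wires entering a sub-layer or entering $F$. The labels define a Pauli string on each cut.

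**Lemma 4.** *Suppose that, on some cut, a string $R'$ anticommutes with the label string $R$. The gates between this cut and any cut nearer the input can be chosen so that $R$ follows the labels, while $R'$ evolves to a Pauli string whose weight is at least the number of second sub-layers crossed.*

*Proof.* The Clifford group is transitive on ordered pairs of distinct non-identity Paulis with a given commutation relation. At each gate, let $Q,Q'$ be the restrictions of the two current strings, and let $\widetilde Q$ be the required image of $Q$.

If $Q'\in\{I,Q\}$, use any Clifford gate taking $Q$ to $\widetilde Q$. Since $Q$ has weight at most one, the weight of $Q'$ does not decrease.

Otherwise we can also send $Q'$ to a Pauli of weight two. Up to relabelling axes and qubits, $\widetilde Q$ is $II$, $ZI$ or $ZZ$. For $II$, use $XX$. For $ZI$, use $ZX$ if $Q,Q'$ commute and $XX$ if they do not. For $ZZ$, use $XX$ or $XZ$, respectively.

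The weight of the second string thus never decreases. On reaching a second sub-layer, the two strings anticommute on some kept wire. The gate producing that wire sees a $Q'\notin\{I,Q\}$ of weight one, so the weight increases there. ∎

We need one more choice of gates. Let $Q$ be a Pauli anticommuting with $H$. Choose Clifford unitaries with $W_B^\dagger Q_W^{\rm out}W_B=Q$ and $W_A^\dagger(iHQ)W_A=Q_W^{\rm in}$. Then

$$W^\dagger Q_W^{\rm out}W=\sin(2\theta_\mu)\,Q_W^{\rm in}+\cos(2\theta_\mu)\,\widehat Q,\tag{10}$$

where $\widehat Q=W_A^\dagger QW_A$ anticommutes with $Q_W^{\rm in}$. Overall signs of the second string will play no role.

### B. Splitting the circuit

Fix a large constant integer $k$. If $W$ lies in a layer $\ell>k$, let the *head* consist of layers $0,\dots,k$ (Case 1). Otherwise let it consist of layers $0,\dots,2k$ (Case 2). The remaining layers form the *body*. Thus $W$ is in the body in Case 1 and in the head in Case 2.

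In Case 1, apply Lemma 4 from the cut entering $F$, with any Pauli $\widehat Q$ anticommuting with $Q_F^{\rm in}$. In Case 2, let the tree gates after $W$ follow the labels, choose $W$ as in Eq. (10), and apply Lemma 4 to the two resulting strings.

Either way, we obtain fixed strings $R,R'$ on the wires entering the head. The string $R$ is the label string, and $R'$ has weight at least $k$. Let $r_\alpha,r'_\alpha$ be their expectations in the state that the body produces from $\rho_\alpha$.

**The second string is negligible.** Start the Pauli chain from $R'$. Each $x\in\operatorname{supp}R'$ activates node $x$ or node $x+1$ of the next layer. At least $k/3$ of these sites are congruent modulo 3, and they give nodes at mutual distance at least two. The path expansion, Eq. (7) and Lemma 1 yield

$$\langle r_\alpha'^2\rangle=\mathcal O_k(n^{-2k/3}).$$

The same bound holds for $\partial_\mu r'_\alpha=r'_\alpha(\pi/4)-r'_\alpha(-\pi/4)$. Put $\epsilon=n^{-k/4}$. By the Markov and Cauchy–Schwarz inequalities, with probability $1-o(1)$ over the body,

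$$\overline{|r'_\alpha|}\le\epsilon,\qquad\overline{|\partial_\mu r'_\alpha|}\le\epsilon.\tag{11}$$

**The label string carries a signal.** For part (a), define

$$g=\overline{\phi'_\alpha(0)\,\partial_\mu r_\alpha}\quad\text{in Case 1},\qquad g=\overline{\phi'_\alpha(0)\,r_\alpha}\quad\text{in Case 2}.$$

Let the tree gates of the body follow the labels, except that in Case 1 we choose $W$ by Eq. (10). Then $|g|\ge|\mathrm{Tr}[\sigma P]|$, whatever the other gates are. Lemma 2, applied to the $\mathcal O(\log n)$ tree gates of the body, gives

$$\Pr[\,|g|\ge n^{-c_1}]\ge1-\delta/3\tag{12}$$

with $c_1$ independent of $k$. We now fix $k>8c_1$, so that $\epsilon=o(n^{-2c_1})$.

### C. Proof of part (a)

Fix a body for which the events in Eqs. (11) and (12) hold. We first find one setting of the head with a large derivative.

In Case 1, let $t\in[0,1]$. The operator $tQ_F^{\rm in}+\sqrt{1-t^2}\,\widehat Q$ has the same spectrum as $O$, so it equals $F^\dagger OF$ for some $F$. With the other head gates chosen as above,

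$$f_\alpha=t\,r_\alpha+\sqrt{1-t^2}\,r'_\alpha .$$

We have $|\partial_\mu r_\alpha|\le2$ and $|\phi'_\alpha(f_\alpha)-\phi'_\alpha(0)|\le B(t+|r'_\alpha|)$. Therefore

$$|\partial_\mu\mathcal L-tg|\le2Bt^2+3B\epsilon .$$

Taking $t=|g|/(4B)\le1/2$ gives $|\partial_\mu\mathcal L|\ge g^2/(8B)-3B\epsilon$.

In Case 2, the chosen head gives $f_\alpha=r'_\alpha$ and $\partial_\mu f_\alpha=2r_\alpha$ at $\theta_\mu=0$. Hence $|\partial_\mu\mathcal L|\ge2|g|-2B\epsilon$.

In both cases,

$$\sup_{\rm head}|\partial_\mu\mathcal L|=\Omega(n^{-2c_1}).\tag{13}$$

Now let the head be random. Write each of its unitaries as $U'V_{15}(\boldsymbol\theta)$ and condition on the $U'$. The number $d$ of angles is bounded in terms of $k$ alone.

The functions $f_\alpha$ and $\partial_\mu f_\alpha$ are trigonometric polynomials of degree at most one in each angle, bounded by 1 and 2 at real angles. On a complex strip whose width is independent of $n$ and $\alpha$, they remain bounded, and $f_\alpha$ stays in a region where $\phi'_\alpha$ is uniformly bounded.

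Cauchy's estimates therefore put $\partial_\mu\mathcal L=\overline{\phi'_\alpha(f_\alpha)\,\partial_\mu f_\alpha}$ under the hypotheses of Lemma 3, with constants independent of $n$. If $|\partial_\mu\mathcal L|<n^{-c}$ held on a fraction $\delta/3$ of the angles, its supremum would be $\mathcal O(n^{-c\vartheta})$. For $c>2c_1/\vartheta$ and large $n$, this contradicts Eq. (13).

The total failure probability is at most $2\delta/3+o(1)$, which proves (a). ∎

### D. Proof of part (b)

We have $(\partial_\mu\mathcal L)^2\le B^2\,\overline{(\partial_\mu f_\alpha)^2}$. Average Eqs. (2) and (3) over $\alpha$, and repeat Appendix 3 A with $\overline{\mathrm{Tr}[\rho_\alpha\mathsf P]^2}$ in place of $\mathrm{Tr}[\sigma\mathsf P]^2$. This gives the upper bound.

For the converse, take $W=F$, which falls under Case 2, and put $g=\overline{r_\alpha^2}$. When the tree gates of the body follow the labels, $g=\overline{\mathrm{Tr}[\rho_\alpha P]^2}\ge1/\mathrm{poly}(n)$. Lemma 2 with degree two therefore gives Eq. (12), and we again fix $k>8c_1$.

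The chosen head gives $f_\alpha=\sin(2\theta_\mu)\,r_\alpha+\cos(2\theta_\mu)\,r'_\alpha$. Strong convexity and Eq. (11) imply

$$\mathcal L(\pi/4)+\mathcal L(-\pi/4)-2\mathcal L(0)\ge\kappa g-2B\epsilon .$$

By the mean value theorem, $|\partial_\mu\mathcal L|\ge\frac2\pi(\kappa g-2B\epsilon)$ at some angle. Absorbing that rotation into $W_A$ establishes Eq. (13). The application of Lemma 3 in part (a) then finishes the proof. ∎
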